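# Where to Cut the Trace: The Sample Complexity of Off-Policy Linear Value Approximation Given an Emphasis Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy temporal difference (TD) methods cut their importance-weighted traces to control variance, at a cost in stability and accuracy. We determine how favourable this trade can be for any estimator. We consider finite MDPs with bounded linear features that need not represent the value function. We assume a summary of the state on which time-reversed TD learning is exact and the importance ratios have known bounds. The goal is a squared error, under the replay distribution, of at most $c$ times that of the best linear fit, plus a small excess.

A clipped version of the recursion for the expected emphasis yields a budget $\Lambda$ and a cutting threshold for each state. TD learning from replay with these thresholds reaches the goal with a number of transitions proportional to $\Lambda$. Conversely, in the worst case over arbitrarily large MDPs that share the summary's dynamics, every estimator needs a number proportional to $\Lambda$, even when given one unbroken trajectory. The bounds agree up to factors polynomial in the horizon, $c$ and the inverse accuracy, and up to a polynomial change in the accuracy. Under a constant ratio bound, they give the exact exponent of that bound in the minimax rate and the exact sequence length that a replay buffer must store.

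---

Every multi-step off-policy method must decide when to stop following the data and start trusting its own value estimates. If it stops late, products of importance ratios make its updates very noisy. If it stops early, it may bootstrap from states that it rarely trains on, and with function approximation it can then diverge or settle on a poor solution (Baird, 1995; Kolter, 2011). In practice the decision is made by fixing a lookahead or by clipping ratios (Munos et al., 2016; Espeholt et al., 2018).

Emphatic TD restores stability by giving more weight to the states that are bootstrapped from (Sutton et al., 2016). Its weights are computed along whole trajectories. Jiang et al. (2021a) made them usable with replay by learning their conditional expectation with time-reversed TD. They proved that the resulting algorithm, X-ETD($n$), converges when the learned emphasis is accurate enough, and they stabilized the emphasis learner by clipping. Their work raises three questions that it does not settle. Does replay lose anything compared with sequential data? How long must the stored sequences be? And where should a trace be cut?

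We answer these questions in a minimax sense, for problems in which the expected emphasis can be learned exactly from a summary of the state. The main idea is to treat the expected emphasis as a *capacity*. Each state lets traces pass, starting with those of smallest importance weight, until the mass that has passed equals its expected emphasis. All other traces bootstrap there. If bounded weights can fill every state's capacity, TD learning becomes a contraction in the replay norm. If they cannot, the unfilled capacity tells us how to build problems that defeat every estimator.

We contribute 1) a clipped time-reversed recursion that determines where to cut; 2) stability and finite-sample guarantees for the resulting algorithm, with known or learned thresholds; 3) our main result, a nearly matching lower bound that holds for each emphasis model, all estimators and all sequence lengths; 4) an example in which every fixed lookahead, with any emphasis, needs exponentially larger importance weights to give the same guarantee. All proofs are in the supplementary material.

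## 1 Background

### 1.1 Problem setup

A *problem* consists of a finite MDP, a target policy $\pi$, a behavior policy $\mu$, features $\phi$ and a parameter set $\mathcal W$. The discount is $\gamma\in(0,1)$, and $H\doteq1/(1-\gamma)$. Rewards lie in $[-1,1]$ and may be random, with a law that depends on the state and action. We write $v_\pi$ for the target value function, $v_{\mathbf w}\doteq\mathbf w^\top\phi$ for the approximation, and $\rho_t\doteq\pi(A_t|S_t)/\mu(A_t|S_t)$.

**Assumption 1 (Ergodicity and coverage).** The chain of $\mu$ is irreducible and aperiodic, with stationary distribution $d_\mu$. Every action that $\pi$ can take has positive probability under $\mu$.

**Assumption 2 (Features).** For all $s$, $|\phi(s)|_2\le1$. The set $\mathcal W$ is nonempty, convex and compact, and every $\mathbf w\in\mathcal W$ has $|\mathbf w|_2\le B$ and $\|v_{\mathbf w}\|_\infty\le H$.

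The data are $T$ independent sequences of $\ell$ transitions, each started from $d_\mu$ and generated by $\mu$. There are $N\doteq T\ell$ transitions in all. Small $\ell$ is the i.i.d. model of replay used by Jiang et al. (2021a), and $T=1$ is a single sequential trajectory.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(d_\mu)$. Fix an *approximation factor* $c>1$. The *excess risk* of an estimate $\hat v$ is
$$
\mathbb E\|\hat v-v_\pi\|^2-c\min_{\mathbf w\in\mathcal W}\|v_{\mathbf w}-v_\pi\|^2 .
$$
Both terms use the replay distribution, so an algorithm cannot change the criterion by reweighting states.

### 1.2 Emphasis models

An *emphasis model* $\mathcal M=(\mathcal X,d,P,\kappa)$ consists of a finite set $\mathcal X$, a positive distribution $d$ on it, a transition matrix $P$, and a function $\kappa:\mathcal X\to(1,\infty)$. Its time-reversed operator and expected emphasis are
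$$
(Lg)(x')\doteq\gamma^2\sum_x\frac{d(x)P(x,x')}{d(x')}\,g(x),\qquad f\doteq\sum_{k\ge0}L^k1=1+Lf .
$$
We write $\|g\|_1\doteq\sum_xd(x)|g(x)|$. For $g\ge0$ we have $\|Lg\|_1=\gamma^2\|g\|_1$, so $\|f\|_1=1/(1-\gamma^2)\le H$.

**Assumption 3 (The problem fits $\mathcal M$).** There is a known summary $x:\mathcal S\to\mathcal X$ with the following properties, where $X_t\doteq x(S_t)$ and $S_0\sim d_\mu$. The law of $X_0$ is $d$, we have $\rho_t\le\kappa(X_t)$, and for all $g$ and $s$,
$$
\gamma^2\,\mathbb E_\mu[\rho_0\,g(X_0)\mid S_1=s]=(Lg)(x(s)). \tag{1}
$$

Equation (1) says that a table over $\mathcal X$ represents every time-reversed TD target exactly. In particular, $f(x(s))$ is the stationary expectation at $s$ of the followon trace $F_t=1+\gamma^2\rho_{t-1}F_{t-1}$. This is the trace of Hallak et al. (2016) with decay $\gamma^2$.

Every problem satisfying Assumption 1 fits some model: take $x(s)=s$, $d=d_\mu$, $P=P_\pi$ and any valid $\kappa$. A model says nothing about rewards or features. Where the two policies agree, $\kappa$ can be arbitrarily close to 1.

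Let $\mathcal R(T,\ell)$ be the minimax excess risk over all problems that satisfy Assumptions 1–3 for the given $\mathcal M$, $\gamma$ and $B$. The numbers of states and features are unrestricted. The estimator observes states, actions and rewards. It knows $\mathcal M$, $x$, $\phi$, $\mathcal W$, $\pi$ and $\mu$, and it may output any function of the state.

## 2 Proposal: Cut Traces by Expected Emphasis

A *rule* assigns to each history $X_0,\dots,X_t$ a continuation probability $\lambda_t\in[0,1]$. It defines a randomized bootstrapping time $\tau\ge0$: given the trajectory, $\tau>t$ with probability $\prod_{j\le t}\lambda_j$. The coefficient $\lambda_0$ plays the role of an emphasis, and the later ones cut the trace. Let
$$
U_t\doteq\prod_{j=0}^t\kappa(X_j).
$$
A rule has *budget* $\Lambda\ge1$ if $\lambda_t=0$ whenever $U_t>\Lambda$. Such a rule never uses an importance weight above $\Lambda$, and its $\tau$ is bounded.

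For the chain with initial law $d$ and transition matrix $P$, define
$$
\beta(x)\doteq\frac{\mathbb E[\gamma^{2\tau}\mathbb 1\{X_\tau=x\}]}{d(x)},\qquad \Delta(\lambda)\doteq\big\|(c\beta-(c-1))_+\big\|_1 .
$$
Thus $\beta(x)$ compares how much we bootstrap from $x$ with how often we replay it. We will see that $\beta\le1-1/c$ gives the factor $c$. The *overflow* $\Delta$ measures how far a rule is from this condition.

**The clipped recursion.** Set $q_u\doteq0$ for $0<u<1$. For all $u>0$, let
$$
p_u(x)\doteq c\,\mathbb 1\{\kappa(x)\le u\}+(Lq_{u/\kappa(x)})(x),\qquad q_u(x)\doteq\min\{f(x),\,p_u(x)\}. \tag{2}
$$
This is a time-reversed TD recursion, clipped at the expected emphasis. It terminates because $\kappa>1$. By induction, $p_u$ and $q_u$ are nondecreasing right-continuous step functions of $u$, with jumps only at products of values of $\kappa$. Informally, $p_u(x)$ is the mass of traces that arrive at $x$ with $U_t\le u$, and $q_u(x)$ is the part that is allowed to pass.

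The *threshold rule* with budget $\Lambda$ is $\lambda_t=\lambda^*(X_t,U_t)$, where
$$
\lambda^*(x,u)\doteq\mathbb 1\{u\le\Lambda\}\,\frac{q_u(x)-q_{u-}(x)}{p_u(x)-p_{u-}(x)},\qquad 0/0\doteq0 .
$$
The threshold at $x$ is the first $u$ with $p_u(x)\ge f(x)$. Within the budget, a trace that reaches $x$ continues if $U_t$ is below the threshold and stops if it is above. Only ties are randomized.

The central quantity of this paper is the *unfilled emphasis*
$$
\mathcal E(\Lambda)\doteq\|f-q_\Lambda\|_1 .
$$

**Proposition 1 (Thresholds nearly minimize overflow).** The threshold rule has $\Delta(\lambda^*)\le\mathcal E(\Lambda)$. Every rule with budget $\Lambda$ has $\Delta(\lambda)\ge\mathcal E(\Lambda)/H$. Moreover, $\mathcal E(\Lambda)=0$ for all large enough $\Lambda$.

**A constant ratio bound.** If $\kappa\equiv\bar\rho$, the budget simply counts steps. For $\bar\rho^{\,n}\le\Lambda<\bar\rho^{\,n+1}$ we have $f-q_\Lambda=g^{(n)}$, where
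$$
g^{(0)}\doteq f,\qquad g^{(n)}\doteq\big(1-c+Lg^{(n-1)}\big)_+ . \tag{3}
$$
We write $n(c)$ for the first $n$ with $g^{(n)}=0$. It does not depend on $\bar\rho$.

## 3 Thresholded Emphatic TD Learning

Given a rule and a replayed sequence, the update direction is
$$
\mathbf z(\mathbf w)\doteq\phi(S_0)\sum_{t=0}^{\ell-1}\gamma^t\Big(\prod_{j=0}^t\lambda_j\rho_j\Big)\big(R_{t+1}+\gamma v_{\mathbf w}(S_{t+1})-v_{\mathbf w}(S_t)\big). \tag{4}
$$
This is an ordinary semi-gradient update, and it uses no data from before $S_0$. Its expected target is $\mathcal Tv\doteq v_\pi+\mathbf P_\tau(v-v_\pi)$, where
$$
(\mathbf P_\tau e)(s)\doteq\mathbb E_\pi[\gamma^\tau e(S_\tau)\mid S_0=s]
$$
and $\tau$ is truncated at $\ell$. Since $\mathcal Tv_\pi=v_\pi$, cutting does not change the policy being evaluated.

### 3.1 Stability

**Proposition 2 (Contraction in the replay norm).** Let Assumptions 1 and 3 hold. Use the threshold rule with $\mathcal E(\Lambda)=0$, and take $\ell$ large enough that no truncation occurs. Then $\|\mathbf P_\tau\|^2\le1-1/c$. For every nonempty closed convex set $\mathcal V$ of functions, the fixed point $v$ of $\mathcal T$ followed by projection onto $\mathcal V$ satisfies
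$$
\|v-v_\pi\|^2\le c\min_{v^\circ\in\mathcal V}\|v^\circ-v_\pi\|^2 .
$$
For linearly independent features, the iterates $\mathbf w_{k+1}=\mathbf w_k+\alpha_k\mathbf z_k(\mathbf w_k)$ converge almost surely to the fixed point for their span, provided $\alpha_k\ge0$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

### 3.2 Rate of convergence

For finite samples we project and average. Start from $\mathbf w_1\in\mathcal W$ and use one sequence per step:
$$
\mathbf w_{k+1}=\Pi_{\mathcal W}\big(\mathbf w_k+\alpha\,\mathbf z_k(\mathbf w_k)\big),\qquad\alpha=\frac{B}{H^2\sqrt{\Lambda T}},\qquad\hat v=\frac1T\sum_{k=1}^Tv_{\mathbf w_k}. \tag{5}
$$

**Theorem 1 (Upper bound).** Under Assumptions 1–3, algorithm (5) with any rule $\lambda$ of budget $\Lambda$ has excess risk at most
$$
4H^2\big(\Delta(\lambda)+c\gamma^{2\ell}\big)+8cBH^2\sqrt{\Lambda/T}.
$$
The term $c\gamma^{2\ell}$ can be dropped if the rule always stops within $\ell$ steps. For the threshold rule, $\Delta(\lambda)\le\mathcal E(\Lambda)$.

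The bound involves no mixing time, feature condition number or number of states. An inexact rule is charged in proportion to its overflow.

### 3.3 Learning the thresholds

The dynamics of the summary need not be known.

**Proposition 3 (Unknown model).** Let Assumptions 1 and 3 hold, with $x$ and $\kappa$ known. From $T$ independent single transitions one can form estimates $\hat d,\hat P$ whose threshold rule $\hat\lambda$ with budget $\Lambda$ satisfies, in the true model,
$$
\mathbb E\,\Delta(\hat\lambda)\le H\,\mathcal E(\Lambda)+12cH^2|\mathcal X|\sqrt{\Lambda/T}.
$$

If these transitions are separate from the sequences used in (5), Theorem 1 applies to $\hat\lambda$. The dependence on the budget is still $\sqrt{\Lambda/T}$.

### 3.4 Illustration on a cycle

Let $\gamma\ge1/2$, $c=1/(1-\gamma^2)$, $M=\lceil H\rceil$ and $\delta=\gamma^{2M}/c$. Place states $0,\dots,M$ on a cycle. Let $d$ be proportional to $\delta$ at state 0 and to 1 elsewhere. Set $\kappa(M)=2/\delta$ and $\kappa=2$ elsewhere.

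The target policy always advances one step. The behavior policy advances with probability $1/\kappa(x)$. Otherwise it takes an action that jumps to $x'$ with probability proportional to $d(x')-d(x'-1)/\kappa(x'-1)>0$. Then $d_\mu=d$.

For $x\ne0$ we have $f(x)=\sum_k\gamma^{2k}d(x-k)/d(x)\le c$. Hence $g^{(1)}=(f-c)_+$ vanishes away from state 0. Since $g^{(2)}\le g^{(1)}$ and $g^{(2)}(0)=(1-c)_+$, we get $g^{(2)}=0$. So a rule with $\tau\le2$ has no overflow, and its budget is at most $4/\delta\le256H$. By Propositions 1 and 2, the threshold rule gives the factor $c$ with importance weights at most $256H$.

Now consider $k$-step TD with any positive state weighting, which includes X-ETD($k$). Suppose $k\le M$. Choose rewards for which $v_\pi$ is the indicator of state 0, and let the only feature be the indicator of the state $k$ steps before 0. Whatever the weighting, the fixed point is $w=-\gamma^k$. Its squared error is $1+\gamma^{2k}/\delta>c$ times the best possible. Guaranteeing the factor $c$ therefore requires $k>M$, and then the product of ratios has second moment above $2^H$.

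## 4 A Lower Bound for All Estimators

Proposition 1 compares only rules. Our main result shows that unfilled emphasis limits every estimator, including Monte Carlo, gradient TD, model-based and sequential emphatic methods.

**Theorem 2 (Lower bound).** Let $\mathcal M$ be any emphasis model that is fitted by some problem satisfying Assumption 1. Let $B\ge H$, $\Lambda\ge1$ and $0<\varepsilon\le\mathcal E(\Lambda)$, and put $K\doteq\lceil H\log(2H/\varepsilon)\rceil$. For all $T$ and $\ell$,
$$
\mathcal R(T,\ell)\ge\frac{\varepsilon^2}{32H}\min\Big\{1,\ \frac{\varepsilon B}{8H^2}\sqrt{\frac{\Lambda}{KN}}\Big\}.
$$
If $(\max_x\kappa(x))^\ell\le\Lambda$, then $\mathcal R(T,\ell)\ge\varepsilon^2/(32H)$ for every $T$.

In the hard problems, the state holds random signs that may predict future rewards. The features show only those signs whose prediction the behavior policy would test with probability below $1/\Lambda$. With too few samples, the estimator cannot tell whether the features are informative or pure noise. The set on which $q_u<f$ determines when each sign is created. This makes the cost of ignoring informative features large enough to break the factor $c$.

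The construction can start from any MDP with a deterministic target policy and $\kappa(s)=1/\mu(\pi(s)|s)>1$. In that case the process $(X_t,\rho_t)$ has exactly the same law in the hard problems as in the original MDP.

Together, the two theorems identify the sample complexity. Let $\Lambda(\varepsilon)\doteq\min\{\Lambda\ge1:\mathcal E(\Lambda)\le\varepsilon\}$.

**Corollary 1 (Sample complexity).** Let $\mathcal M$ and $B$ be as in Theorem 2, let $0<\varepsilon\le1$, and define $K$ as there.

1. Thresholded emphatic TD has excess risk at most $12H^2\varepsilon$ after $\lceil4c^2B^2\Lambda(\varepsilon)/\varepsilon^2\rceil$ replayed sequences of length $\lceil H\log(c/\varepsilon)\rceil$.
2. For any sequence length, an estimator with worst-case excess risk below $\varepsilon^2/(32H)$ needs $N\ge\varepsilon^2B^2\Lambda(\varepsilon)/(64H^4K)$.

Both bounds depend on the model only through $\Lambda(\varepsilon)$, which can be exponential in $H$. For a constant ratio bound they match up to constants.

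**Corollary 2 (Exact exponent and sequence length).** In the setting of Theorem 2, let $\kappa\equiv\bar\rho$. With constants that depend only on $(\gamma,c,d,P)$,
$$
\mathcal R(T,\ell)\asymp\min\Big\{1,\ B\sqrt{\bar\rho^{\,n(c)}/N}\Big\}\qquad\text{for }\ell=n(c).
$$
The lower bound holds for every $\ell$. For $\ell<n(c)$, we have $\mathcal R(T,\ell)\asymp1$ however large $T$ is.

Replay of length $n(c)$ is thus as good in rate as an unbroken trajectory, and shorter replay cannot reach the factor $c$. Three special cases make this concrete.

**Single transitions.** Since $g^{(1)}=(f-c)_+$, one-step replay suffices exactly when $c\ge\max_xf(x)$.

**Bounded distribution shift.** If $dP^k\le Cd$ for all $k$, then $n(c)\le\lceil\log(1+C/(c-1))/\log\gamma^{-2}\rceil$. X-ETD($n$) gives the factor $c$ at this length if its trace uses $\gamma^2$ in place of $\gamma$.

**No distribution shift.** If $dP=d$, then $g^{(n)}=(1-c(1-\gamma^{2n}))_+/(1-\gamma^2)$. Every estimator then has worst-case excess risk at least $H/512$ whenever $N\le\bar\rho^{\,H/(4c)}/(3072H)$. So for fixed $\bar\rho>1$, a constant approximation factor costs exponentially many samples in the horizon, even with perfect state coverage.

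## 5 Related Work

Learned expected emphases are due to Zhang et al. (2020) and, for multi-step replay, Jiang et al. (2021a), who build on Jiang et al. (2021b). Hallak et al. (2016), Zhang and Whiteson (2022) and Guan et al. (2022) reduce the variance of the followon trace by damping, truncating or restarting it. Van der Laan and Kallus (2025, 2026) learn occupancy ratios and use them to make fitted evaluation contract in an occupancy norm. These works analyze particular algorithms. We work in the unweighted replay norm and compare against all estimators.

The closest work on approximation factors is by Amortila et al. (2023). They determine optimal factors up to constants for single transitions and unlimited data. Mou et al. (2020) prove oracle inequalities and lower bounds for projected fixed points, and Duan and Wainwright (2022) study multi-step methods on an on-policy trajectory. Foster et al. (2022) and Jia et al. (2024) give lower bounds under realizability. We borrow from this literature the device of hiding states by random relabeling. To our knowledge, the off-policy sample cost of a prescribed approximation factor had not been characterized, nor tied to the expected emphasis.

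Yu et al. (2018) describe history-dependent trace cutting through randomized stopping times, a framework that we use. Rowland et al. (2020) prove that tabular update rules must trade variance against bias and sup-norm contraction. Our analysis of averaged projected iterates is the standard one (see Bhandari et al., 2018).

The threshold rule is a discrete, discounted form of the solution of the Skorokhod embedding problem by Root (1969). The optimality of that solution is due to Rost (1976). Gassiat et al. (2021) compute Root barriers through the time-reversed process and allow an additive functional as the clock, the role played here by $\log U_t$. Proposition 1 is an elementary quantitative version of those ideas. What is new is their use for bootstrapping, and the conversion of a failed embedding into a statistical lower bound.

## 6 Conclusion

Given an emphasis model, the expected emphasis determines where to cut traces and, up to polynomial factors, how many samples any estimator needs for a given approximation factor. A semi-gradient method that uses only replayed sequences meets this limit.

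The results have three main restrictions. Optimality is in the worst case over problems that fit the model, so a particular problem can be easier, especially with a stochastic target policy. Our guarantee for learning the thresholds needs an exact summary and grows with its size. Finally, we do not treat control or gradient training of nonlinear networks.

---

# Supplementary Material

## A The threshold rule

Write $g_u\doteq f-q_u$. Since $f=1+Lf$, recursion (2) gives, for all $u>0$,
$$
g_u(x)=\Big(1-c\,\mathbb 1\{\kappa(x)\le u\}+(Lg_{u/\kappa(x)})(x)\Big)_+,\qquad0\le g_u\le f. \tag{6}
$$

**Proof of Proposition 1.** Probabilities in this proof refer to the chain $(d,P)$. For any rule with budget $\Lambda$, define the passing mass
$$
q^\lambda_u(x)\doteq\frac c{d(x)}\sum_{t\ge0}\gamma^{2t}\Pr(\tau>t,\ X_t=x,\ U_t\le u),\qquad q^\lambda\doteq q^\lambda_\Lambda .
$$
A trace at $x$ either passes or stops, and it either started there or passed through the previous state. Therefore $q^\lambda+c\beta=c+Lq^\lambda$, which we rewrite as
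$$
c\beta-(c-1)=1-(I-L)q^\lambda=(I-L)(f-q^\lambda). \tag{7}
$$

*The threshold rule.* We show by induction over the finitely many products $u\le\Lambda$ that $q^{\lambda^*}_u$ and $q_u$ have the same jumps. By the induction hypothesis, the mass arriving at $x$ with $U_t=u$ is
$$
c\,\mathbb 1\{\kappa(x)=u\}+\big(L(q_{u/\kappa(x)}-q_{(u/\kappa(x))-})\big)(x)=p_u(x)-p_{u-}(x).
$$
The jump of $q_u(x)$ lies between zero and that of $p_u(x)$. So $\lambda^*(x,u)\in[0,1]$, and the mass that passes is $q_u(x)-q_{u-}(x)$. Thus $q^{\lambda^*}=q_\Lambda$. The right side of (7) is then $g_\Lambda-Lg_\Lambda\le g_\Lambda$, which gives $\Delta(\lambda^*)\le\mathcal E(\Lambda)$.

*Any rule.* No more mass passes than arrives, so
$$
q^\lambda_u(x)\le c\,\mathbb 1\{\kappa(x)\le u\}+(Lq^\lambda_{u/\kappa(x)})(x).
$$
Put $h_u\doteq q^\lambda-q^\lambda_u\ge0$ and $\iota\doteq(I-L)q^\lambda$. Then
$$
h_u(x)\ge\Big(\iota(x)-c\,\mathbb 1\{\kappa(x)\le u\}+(Lh_{u/\kappa(x)})(x)\Big)_+ .
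$$
Subtract this from (6). The finite function $y\doteq\sup_{u>0}(g_u-h_u)_+$ satisfies $y\le(1-\iota)_++Ly$. Taking norms and using (7), we get $(1-\gamma^2)\|y\|_1\le\Delta(\lambda)$. Since $h_\Lambda=0$, we have $g_\Lambda\le y$, and so $\mathcal E(\Lambda)\le H\Delta(\lambda)$.

*Large budgets.* In (3) we have $g^{(n)}\le Lg^{(n-1)}$, so $g^{(n)}\to0$. As $\mathcal X$ is finite, eventually $Lg^{(n-1)}\le c-1$, and then $g^{(n)}=0$. The threshold rule for a constant $\kappa$ therefore has zero overflow and stops within $n(c)$ steps. Overflow does not involve $\kappa$, and under any $\kappa$ this same rule has budget $(\max\kappa)^{n(c)}$. By the previous paragraph, $\mathcal E$ vanishes at that budget and beyond. ∎

## B Thresholded emphatic TD

**Lemma 1.** Let Assumptions 1 and 3 hold, and take any rule with a finite budget. For any functions $v,v^\circ$ on $\mathcal S$, with $e\doteq v-v_\pi$, we have $\|\mathbf P_\tau e\|^2\le\langle\beta\circ x,e^2\rangle$ and
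$$
\|e\|^2\le c\|v^\circ-v_\pi\|^2+2c\langle(I-\mathbf P_\tau)e,\ v-v^\circ\rangle+\Delta(\lambda)\|e\|_\infty^2. \tag{8}
$$

*Proof.* Applying (1) to the indicator of $x_0$ gives, for $x(s')=x_1$,
$$
\sum_{s:\,x(s)=x_0}\frac{d_\mu(s)}{d(x_0)}P_\pi(s,s')=P(x_0,x_1)\frac{d_\mu(s')}{d(x_1)} .
$$
Start from $S_0\sim d_\mu$ and follow $\pi$. By induction, $(X_t)$ is the chain $(d,P)$, and the law of $S_t$ given $X_0,\dots,X_t$ is $d_\mu(\cdot\mid X_t)$. The rule depends only on the summaries. Hence, by Jensen's inequality,
$$
\|\mathbf P_\tau e\|^2\le\mathbb E_\pi[\gamma^{2\tau}e(S_\tau)^2]=\langle\beta\circ x,e^2\rangle .
$$
Since $c-c\beta\ge1-(c\beta-(c-1))_+$, it follows that
$$
c\big(\|e\|^2-\|\mathbf P_\tau e\|^2\big)\ge\|e\|^2-\Delta(\lambda)\|e\|_\infty^2 .
$$
Put $y\doteq v-v^\circ$, so that $v^\circ-v_\pi=e-y$. Expanding the squares verifies the identity
$$
\|e\|^2-\|\mathbf P_\tau e\|^2=\|e-y\|^2+2\langle(I-\mathbf P_\tau)e,y\rangle-\|y-\mathbf P_\tau e\|^2 .
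$$
Dropping the last term and combining the two displays gives (8). ∎

**Lemma 2.** Take a rule with budget $\Lambda$ and $\tau\le\ell$, and let $e=v_{\mathbf w}-v_\pi$. Then
$$
\mathbb E\,\mathbf z(\mathbf w)=-\sum_sd_\mu(s)\phi(s)\,((I-\mathbf P_\tau)e)(s).
$$
Under Assumption 2, we also have $\mathbb E|\mathbf z(\mathbf w)|_2^2\le4H^4\Lambda$ for $\mathbf w\in\mathcal W$.

*Proof.* The ratios change the law of the actions from $\mu$ to $\pi$. By the Bellman equation for $v_\pi$, the conditional mean of the sum in (4) given $S_0$ is
$$
-\mathbb E_\pi\Big[\sum_{t<\tau}\gamma^t\big(e(S_t)-\gamma e(S_{t+1})\big)\ \Big|\ S_0\Big]=-((I-\mathbf P_\tau)e)(S_0).
$$
The weight $Y_t\doteq\prod_{j\le t}\lambda_j\rho_j$ lies in $[0,\Lambda]$ and has mean at most 1, so $\mathbb EY_t^2\le\Lambda$. Each TD error is at most $1+(1+\gamma)H=2H$ in absolute value. Minkowski's inequality gives $(\mathbb E|\mathbf z|_2^2)^{1/2}\le2H\sqrt\Lambda\sum_t\gamma^t\le2H^2\sqrt\Lambda$. ∎

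**Proof of Proposition 2.** By Proposition 1 the overflow is zero, so $\beta\le1-1/c$. Lemma 1 gives $\|\mathbf P_\tau\|^2\le1-1/c$. Projection onto $\mathcal V$ is nonexpansive, so the projected operator has a unique fixed point $v$. It satisfies $\langle v-\mathcal Tv,v-v^\circ\rangle\le0$ for all $v^\circ\in\mathcal V$. Since $v-\mathcal Tv=(I-\mathbf P_\tau)e$, the error bound follows from (8).

For linear features, let $\mathbf w_\infty$ be the parameter of the fixed point and let $D_k\doteq|\mathbf w_k-\mathbf w_\infty|_2^2$. We have $\langle y,(I-\mathbf P_\tau)y\rangle\ge(1-\sqrt{1-1/c})\|y\|^2$ for every $y$. The update is affine in $\mathbf w$ with bounded coefficients. By Lemma 2 and linear independence, there are $a,C>0$ with
$$
\mathbb E[D_{k+1}\mid\mathbf w_1,\dots,\mathbf w_k]\le(1+C\alpha_k^2)D_k-a\alpha_kD_k+C\alpha_k^2 .
$$
By the Robbins–Siegmund supermartingale theorem, almost surely $D_k$ converges and $\sum\alpha_kD_k<\infty$. Hence $D_k\to0$. ∎

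**Proof of Theorem 1.** Truncating at $\ell$ adds bootstrapping mass at most $\gamma^{2\ell}$. The truncated rule therefore has overflow $\Delta'\le\Delta(\lambda)+c\gamma^{2\ell}$, and $\Delta'=\Delta(\lambda)$ if no truncation occurs.

Let $\mathbf w^\circ$ be the best parameter in $\mathcal W$, and let $e_k\doteq v_{\mathbf w_k}-v_\pi$. Since projection is nonexpansive,
$$
-2\alpha\,\mathbf z_k^\top(\mathbf w_k-\mathbf w^\circ)\le|\mathbf w_k-\mathbf w^\circ|_2^2-|\mathbf w_{k+1}-\mathbf w^\circ|_2^2+\alpha^2|\mathbf z_k|_2^2 .
$$
Sum over $k$, take expectations and apply Lemma 2:
$$
\frac1T\sum_k\mathbb E\langle(I-\mathbf P_\tau)e_k,\ v_{\mathbf w_k}-v_{\mathbf w^\circ}\rangle\le\frac{2B^2}{\alpha T}+2\alpha H^4\Lambda=4BH^2\sqrt{\Lambda/T}.
$$
Now average (8) over $k$ with $v=v_{\mathbf w_k}$ and $v^\circ=v_{\mathbf w^\circ}$. The claim follows from $\|e_k\|_\infty\le2H$ and convexity of the squared norm. ∎

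**Proof of Proposition 3.** Let $\hat d(x)$ be the number of transitions starting at $x$, plus one, divided by $T+|\mathcal X|$. With $|\cdot|_1$ the unweighted $\ell_1$ norm,
$$
\mathbb E|\hat d-d|_1\le\sqrt{|\mathcal X|/T}+\frac{2|\mathcal X|}{T+|\mathcal X|}\le2\sqrt{|\mathcal X|/T}.
$$

Let $\hat J(x,x')$ be the sample mean of $\rho_0\mathbb 1\{X_0=x,X_1=x'\}$. By (1), its expectation is $J(x,x')\doteq d(x)P(x,x')$. Obtain $\hat P$ by normalizing the rows of $\hat J$, choosing any distribution for a zero row. Then
$$
\eta(x)\doteq|\hat P(x,\cdot)-P(x,\cdot)|_1\le2\,|\hat J(x,\cdot)-J(x,\cdot)|_1/d(x).
$$
The variances in row $x$ of $\hat J$ sum to at most $\kappa(x)d(x)/T$. By Cauchy–Schwarz, $\Gamma\doteq\sum_xd(x)\eta(x)^2/\kappa(x)$ has $\mathbb E\Gamma\le4|\mathcal X|^2/T$.

Fix any rule with budget $\Lambda$. In the true model, let $b(x)\doteq\sum_t\gamma^{2t}\Pr(\tau>t,X_t=x)$, so that $\sum_xb(x)\le H$. Change measure to the stationary behavior process. Whenever $\lambda_t>0$ we have $\prod_{j<t}\rho_j\le\Lambda/\kappa(X_t)$, so $b(x)\le H\Lambda d(x)/\kappa(x)$. By Cauchy–Schwarz, $\sum_xb(x)\eta(x)\le H\sqrt{\Lambda\Gamma}$.

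The overflow can be written as
$$
\Delta(\lambda)=\max_{y:\mathcal X\to[0,1]}\Big\{c\,\mathbb E[\gamma^{2\tau}y(X_\tau)]-(c-1)\,\mathbb E\,y(X_0)\Big\}.
$$
Pass from the estimated model to the true one by first replacing the initial law, and then replacing the transitions in time order. Replacing the transition at time $t$ matters only on $\{\tau>t\}$, where the payoff lies in $[0,\gamma^{2t}]$ and the earlier path already has its true law. So $\mathbb E[\gamma^{2\tau}y(X_\tau)]$ changes in total by at most $|\hat d-d|_1+\sum_xb(x)\eta(x)$. Consequently, for all rules with budget $\Lambda$ at once,
$$
|\hat\Delta(\lambda)-\Delta(\lambda)|\le\zeta\doteq2c|\hat d-d|_1+cH\sqrt{\Lambda\Gamma},\qquad\mathbb E\zeta\le6cH|\mathcal X|\sqrt{\Lambda/T}.
$$
Proposition 1 holds in both models, so
$$
\Delta(\hat\lambda)\le\hat{\mathcal E}(\Lambda)+\zeta\le H\hat\Delta(\lambda^*)+\zeta\le H\mathcal E(\Lambda)+2H\zeta .
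$$
Taking expectations finishes the proof. ∎

## C The lower bound

**Proof of Theorem 2.**

*Step 1: unfilled emphasis as a sum over paths.* Given a path $x_0,x_1,\dots$ in $\mathcal X$, call the index $k$

- *active* if $g_{u_j}(x_j)>0$ for all $0\le j\le k$, where $u_j\doteq\Lambda/\prod_{i=j+1}^k\kappa(x_i)$;
- *near* if $\prod_{j=0}^k\kappa(x_j)\le\Lambda$, and *far* otherwise.

The budgets $u_j$ are computed backwards from $k$. So if $k+1$ is active, then $k$ is active for the path with $x_0$ deleted. Note also that $k$ is near exactly when $\kappa(x_0)\le u_0$.

For the chain $(d,P)$, let
$$
r_k\doteq\gamma^{2k}\,\mathbb E\big[\mathbb 1\{k\text{ active}\}\,g_{u_0}(X_0)\big].
$$
Then $r_0=\mathcal E(\Lambda)$ and $0\le r_k\le\gamma^{2k}H$. When $k$ is active, the positive part in (6) can be removed at $(u_0,x_0)$. The term containing $L$ is
$$
d(x_0)(Lg_{u_0/\kappa(x_0)})(x_0)=\gamma^2\sum_{x_{-1}}d(x_{-1})P(x_{-1},x_0)\,g_{u_0/\kappa(x_0)}(x_{-1}).
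$$
This prepends one state to the path, and the summand vanishes unless the last index of the longer path is active. Hence
$$
r_k=\gamma^{2k}\,\mathbb E\big[\mathbb 1\{k\text{ active}\}(1-c\,\mathbb 1\{k\text{ near}\})\big]+r_{k+1}.
$$
Let $Z_{\rm far}\doteq\sum_{k<K}\gamma^{2k}\Pr(k\text{ active and far})$, and define $Z_{\rm near}$ likewise. We have $\varepsilon\le H$, so $K\ge1$ and $r_K\le He^{-2K/H}\le\varepsilon/2$. Summing over $k<K$ gives
$$
Z_{\rm far}-(c-1)Z_{\rm near}\ge\varepsilon/2,\qquad Z_{\rm far}\le H. \tag{9}
$$

*Step 2: the dynamics.* Take a problem that satisfies Assumption 1 and fits $\mathcal M$, and let $Q(x,x')\doteq\Pr_\mu(X_1=x'\mid X_0=x)$ in it. Then $dQ=d$, and some power of $Q$ is positive. Since $P(x,x')=\mathbb E_\mu[\rho_0\mathbb 1\{X_1=x'\}\mid X_0=x]$, we have $Q(x,\cdot)\ge P(x,\cdot)/\kappa(x)$. So
$$
Q'(x,\cdot)\doteq\frac{Q(x,\cdot)-P(x,\cdot)/\kappa(x)}{1-1/\kappa(x)}
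$$
is a transition matrix.

Fix an integer $m\ge1$. A state of the new MDP is
$$
s=(i;\ x_0,\dots,x_{K-1};\ \xi_0,\dots,\xi_{K-1}).
$$
Here $i\in\{1,\dots,m\}$ and the path has positive probability under $P$. Slot $k$ holds a sign $\xi_k\in\{\pm1\}$ if $k$ is active, and $\xi_k=0$ otherwise. The summary is $x(s)=x_0$. Let $\nu_x$ be the law under which $i$ is uniform, the path follows $P$ from $x$, and the signs are independent and uniform.

There are two actions.

- *Follow* keeps $i$, deletes $x_0$ and $\xi_0$, shifts everything down one slot, and appends a state drawn from $P(x_{K-1},\cdot)$. By Step 1, the shifted signs remain in active slots. Each newly active slot receives a fresh uniform sign.
- *Deviate* draws $x'\sim Q'(x_0,\cdot)$ and then a fresh state from $\nu_{x'}$.

The target policy always follows. The behavior policy follows with probability $1/\kappa(x_0)$, so $\rho_t\in\{0,\kappa(X_t)\}$.

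If $s\sim\nu_x$, the next state has law $\sum_{x'}P(x,x')\nu_{x'}$ after following and $\sum_{x'}Q'(x,x')\nu_{x'}$ after deviating. Under $\mu$ it therefore has law $\sum_{x'}Q(x,x')\nu_{x'}$, and $d_\mu=\sum_xd(x)\nu_x$ is stationary. From any state, one deviation leads to a mixture of the laws $\nu_x$. As a power of $Q$ is positive, Assumption 1 holds. Finally, for $x(s')=x'$,
$$
\mathbb E_\mu[\rho_0g(X_0)\mid S_1=s']=\frac{\sum_xd(x)g(x)P(x,x')\,\nu_{x'}(s')}{d(x')\,\nu_{x'}(s')},
$$
which is (1). So the new problem fits $\mathcal M$.

*Step 3: rewards and features.* Fix $a\in(0,1]$ and $\theta\in\{0,1\}^m$. Rewards are $\pm1$ and are drawn independently of the next state. Their mean is $a\theta_i\xi_0$ after following and zero after deviating. Put
$$
z(s)\doteq\sum_{k\text{ far}}\gamma^k\xi_k,\qquad h(s)\doteq\sum_{k\text{ near}}\gamma^k\xi_k .
$$
Signs not yet drawn have mean zero, so $v_\pi(s)=a\theta_i(z(s)+h(s))$.

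Let $\phi(s)\doteq z(s)\mathbf e_i/H$, with $\mathbf e_i$ the $i$th unit vector, and let $\mathcal W\doteq[0,aH]^m$. Assumption 2 holds if $aH\sqrt m\le B$.

Under $d_\mu$, the index $i$ is independent of the rest of the state. We have $\mathbb Ez^2=Z_{\rm far}$ and $\mathbb Eh^2=Z_{\rm near}$, and $h$ has mean zero given $o(s)\doteq(i,x_0,z(s))$. The parameter $\mathbf w=aH\theta$ has squared error $(a^2/m)Z_{\rm near}\sum_i\theta_i$.

For now, restrict attention to possibly randomized estimators that see each state only through $o(s)$ and output a function $\hat v$ of $o(s)$. Step 6 removes this restriction. Let $a\hat\theta_iz$ be the orthogonal projection of $\hat v$ onto $z$ within the states of index $i$. Since $h$ is orthogonal to all functions of $o$, the excess risk is at least
$$
\frac{a^2}m\sum_{i=1}^m\Big(Z_{\rm far}\,\mathbb E(\hat\theta_i-\theta_i)^2-(c-1)Z_{\rm near}\,\theta_i\Big). \tag{10}
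$$

*Step 4: the data say little about $\theta$.* The indices, paths and actions evolve without reference to the signs. They determine when each sign is created, moved and deleted. Say that a sign is *paid* if the agent follows while that sign is in slot 0. Each sign is paid at most once. Say that it is *exposed* if it occupies a far slot in some state of its sequence.

Reveal to the estimator all indices, paths, actions and exposed signs. This information determines every $o(S_t)$, and its law does not depend on $\theta$. Given it, the unexposed signs are independent and uniform. The rewards are therefore conditionally independent. They are uniform, except that paying an exposed sign $\xi$ at index $i$ gives a reward with mean $a\theta_i\xi$.

Suppose a sign is in a far slot $k$ at time $t$. It is paid only if the next $k+1$ actions all follow, which has conditional probability $1/\prod_{j\le k}\kappa(x_j)<1/\Lambda$. There are $N$ action times and $K$ slots, and at each time the index is $i$ with probability $1/m$. So the expected number of exposed signs paid at index $i$ is at most $NK/(m\Lambda)$.

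The KL divergence of a sign with mean $\pm a$ from a uniform sign is at most $a^2$. Fix the other coordinates of $\theta$, and let $\mathbb P_1,\mathbb P_0$ be the laws of the data for $\theta_i=1,0$. The chain rule gives
$$
\mathrm{KL}(\mathbb P_1\,\|\,\mathbb P_0)\le\frac{a^2NK}{m\Lambda}. \tag{11}
$$
If $(\max\kappa)^\ell\le\Lambda$, every far slot has $k+1>\ell$. No exposed sign is then paid within its sequence, and $\mathbb P_1=\mathbb P_0$.

*Step 5: choosing the parameters.* Set
$$
p\doteq\frac\varepsilon{8H},\qquad a^2\doteq\min\Big\{1,\ \frac{pB}H\sqrt{\frac\Lambda{KN}}\Big\},\qquad m\doteq\Big\lfloor\frac{B^2}{a^2H^2}\Big\rfloor .
$$
Then $aH\sqrt m\le B$. Since $B\ge H$, we also have $m\ge\max\{1,B^2/(2a^2H^2)\}$. So (11) is at most $2p^2$, and Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le p$. For the second claim of the theorem, take $a=m=1$ instead, in which case the distance is zero.

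Draw the $\theta_i$ independently with mean $p$. For every real $y$ we have $(1-p)y^2+p(1-y)^2\ge p(1-p)$. Integrating against $\min(\mathbb P_0,\mathbb P_1)$ gives $\mathbb E(\hat\theta_i-\theta_i)^2\ge p(1-p)^2$. By (9), the average of (10) over $\theta$ is at least
$$
a^2p\big((1-p)^2Z_{\rm far}-(c-1)Z_{\rm near}\big)\ge a^2p\,(\varepsilon/2-2pH)=\frac{a^2\varepsilon^2}{32H}.
$$
This proves both claims for the restricted estimators.

*Step 6: observing the state does not help.* Replace each state by $M$ copies, with a uniformly random copy entered at each step. Within each level set of $o$, assign a fixed set of names to the copies by a uniformly random bijection. Every resulting problem satisfies Assumptions 1–3 and has the same best approximation error as before. As functions of the name, $x$, $\phi$, $\pi$ and $\mu$ depend on neither $\theta$ nor the bijections.

Take any estimator that observes names. Clip its output to $[-H,H]$, which cannot increase its error. Write its risk as the squared error at an independent test state from $d_\mu$. At most $2N+1$ states are then involved.

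Except with probability $(2N+1)^2/(2M)$, their copy numbers are distinct. In that case their names are uniform draws without replacement from their level sets, independent of everything else. Each level set has at least $M$ names. So the joint law is within total variation $(2N+1)^2/M$ of the law in which each name is drawn independently and uniformly given $o$.

A restricted estimator can simulate such names itself. Hence the excess risk, averaged over $\theta$ and the bijections, is at least
$$
\frac{a^2\varepsilon^2}{32H}-\frac{4H^2(2N+1)^2}M .
$$
Letting $M\to\infty$ completes the proof. ∎

## D The corollaries

**Proof of Corollary 1.** The minimum defining $\Lambda(\varepsilon)$ exists because $\mathcal E$ is a right-continuous step function that eventually vanishes. For the first claim, apply Theorem 1 with $\Lambda=\Lambda(\varepsilon)$. Each of its three terms is at most $4H^2\varepsilon$.

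For the second claim, note that $\mathcal E(1)=\|f\|_1>1$, so $\Lambda(\varepsilon)>1$. Theorem 2 applies to every $\Lambda\in[1,\Lambda(\varepsilon))$. An excess risk below $\varepsilon^2/(32H)$ forces the minimum in that theorem to be below 1, that is, $N>\varepsilon^2B^2\Lambda/(64H^4K)$. Let $\Lambda\uparrow\Lambda(\varepsilon)$. ∎

**Proof of Corollary 2.** Let $n=n(c)$. With $\Lambda=\bar\rho^{\,n}$, the threshold rule has $\tau\le n$ and zero overflow. Theorem 1 with $T=N/n$, together with the trivial bound $4H^2$, gives the upper bounds.

For $\bar\rho^{\,n-1}\le\Lambda<\bar\rho^{\,n}$, the number $\mathcal E(\Lambda)=\|g^{(n-1)}\|_1$ is positive and depends only on $(\gamma,c,d,P)$. Apply Theorem 2 with this value of $\varepsilon$ and let $\Lambda\uparrow\bar\rho^{\,n}$. For $\ell<n$, use its second claim. ∎

**The special cases.** Suppose $dP^k\le Cd$ for all $k$. The expected $n$-step emphasis with decay $\gamma^2$ is
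$$
f_n\doteq\sum_{j\ge0}L^{nj}1\le1+\frac{C\gamma^{2n}}{1-\gamma^{2n}}.
$$
This is at most $c$ once $\gamma^{-2n}\ge1+C/(c-1)$. Take $\lambda_0=f_n(X_0)/c$, $\lambda_t=1$ for $0<t<n$, and $\lambda_t=0$ afterwards. This rule is X-ETD($n$) with emphasis $f_n$, up to a rescaled step size. It has $q^\lambda=\sum_{t<n}L^tf_n=f$, so its overflow is zero by (7). Lemma 1 gives the factor $c$, and Proposition 1 gives $n(c)\le n$.

Suppose $dP=d$. Then $L1=\gamma^2$, and the stated formula for $g^{(n)}$ follows from (3) by induction. Take $\Lambda=\bar\rho^{\,H/(4c)}$ and $n=\lfloor H/(4c)\rfloor$. Then $1-\gamma^{2n}\le2n/H\le1/(2c)$, so $\mathcal E(\Lambda)\ge H/4$. With $\varepsilon=H/4$ we have $K=\lceil H\log8\rceil\le3H$. Since $B\ge H$, the minimum in Theorem 2 equals 1 when $N\le\Lambda/(3072H)$, and the bound is then $H/512$. ∎
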